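# Distribution-valued Causal Inference without Ignorability: Implications of Repeated Transactions for Hidden Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Effects of credit limits on spending distributions are usually estimated under the assumption that all confounders are recorded. This paper shows that a distribution-valued outcome can itself remove unmeasured confounding, and determines how far this is possible. Suppose that $N$ consumers make $m$ transactions each, that hidden variables change the odds of treatment by a factor of at most $\Lambda\ge2$, and that individual responses lie within $\varepsilon$ of an unknown monotone map. Under regularity conditions, the minimax risk for the distributional average potential outcome is of order $\min\{1,\ \varepsilon+\log\Lambda/\min(m,\log N)\}$. One estimator attains this rate without knowing $\Lambda$ or $\varepsilon$. For $\varepsilon=0$, we also find the exact order of the ambiguity left by two transactions per consumer. The causal map is point identified, for every finite $\Lambda$, if the canonical correlations of the two transactions decay faster than exponentially, and no exponential rate suffices. In low-rank spending models the map is estimable at the usual kernel rate, even if the treatment groups do not overlap in their hidden types. No instrument or pre-treatment period is used.

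**Keywords:** spending distributions, unmeasured confounding, sensitivity analysis, optimal transport, minimax rates.

## 1. Introduction

A platform that observes larger purchases among consumers with larger credit limits would like to know whether the limits caused them. Leung, Li and Wu (2025) approach this question by treating each consumer's whole spending distribution as the outcome. They define the distributional average potential outcome (Dist-APO) for a continuous treatment and estimate it by double machine learning. The causal reading of their estimate rests on ignorability, although they note that credit assignment is often endogenous. If the scoring algorithm uses information that the analyst lacks, the resulting bias does not shrink with the sample size.

To illustrate, consider two platforms. On platform A, limits are assigned at random, and a higher limit makes every purchase more expensive. On platform B, limits have no effect but are given to heavy spenders. With one number per consumer, the two platforms can produce identical data. With a distribution per consumer, the mechanisms differ. Selection changes how often each spending profile occurs, whereas treatment changes the profiles themselves. Selection can imitate treatment only if the family of profiles is invariant under the treatment map.

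This paper turns that observation into sharp quantitative results. The essential restriction is that consumers with the same covariates *respond* in a similar way. Their baseline distributions may differ nonparametrically, and the platform may select on them. The study makes three contributions.

- **The minimax rate under hidden bias.** Having $m$ transactions replaces the sensitivity parameter $\Lambda$ by $\Lambda^{1/m}$ (Proposition 1). We determine the minimax risk for the Dist-APO jointly in $N$, $m$, $\Lambda$ and the response heterogeneity $\varepsilon$, with covariates and a continuous treatment (Theorem 1).
- **A sharp threshold for two transactions.** An observable spectrum bounds the diameter of the identified set of causal maps. The bound has the optimal order in both the spectrum and $\Lambda$ (Theorem 2).
- **Standard rates in low-rank models.** If spending is a mixture of finitely many unknown categories, the causal map can be estimated as fast as the observed joint distribution of two transactions (Theorem 3).

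## 2. Literature Review

### 2.1 Distribution-valued Outcomes

Lin, Kong and Wang (2023) define causal effects through Wasserstein barycenters, and Leung, Li and Wu (2025) treat continuous treatments. Both assume ignorability. Chetverikov, Larsen and Palmer (2016) and Van Dijcke and Wüthrich (2026) allow an endogenous treatment but require an instrument.

A separate literature studies barycenters of distributions that are seen through finitely many draws, without confounding (Bigot et al., 2018; Peng et al., 2026; arXiv:2612.35086). The last step of our estimator uses the L-moments of Hosking (1990), and we claim no novelty for it. Monotone maps shared across units appear in Athey and Imbens (2006) and Ghodrati and Panaretos (2022). There the map is learned from a second period or from paired distributions, neither of which is available here.

### 2.2 Unmeasured Confounding

We measure hidden bias as in Tan (2006), whose model leads to sharp bounds of nonvanishing width for scalar outcomes (Dorn and Guo, 2023). Hansen, Rosenbaum and Small (2014) show that clustered assignment can make a study less sensitive to such bias. The idea that tails resist selection is also known (D'Haultfœuille and Maurel, 2013; Howard and Pimentel, 2021). In particular, Ma et al. (2024) obtain logarithmic minimax rates for a Gaussian mean under bounded selection. Our upper bound uses this idea, with thin tails supplied by repeated draws instead of a parametric shape. Our lower bound uses moment matching, as do Tian, Kong and Valiant (2017), but it must also keep a continuum of mixing laws within a factor $\Lambda$ of each other.

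The closest identification result is that of Zhou et al. (2024). They recover a latent confounder from at least three conditionally independent outcomes under rank and ordering conditions, and they show that two outcomes fail in general. Their effects may vary with the confounder, so neither model contains the other. We use two outcomes and never recover the confounder, which may be infinite-dimensional. To our knowledge, the three theorems below are new.

## 3. Preliminary Backgrounds

### 3.1 Notations

A consumer has a treatment $A\in\mathcal A$, covariates $X$ and a hidden type $U$. The pair $(X,U)$ determines the potential spending distributions $\mathcal Y(a)$ on an interval $\mathcal I$. We identify each distribution with its CDF, assumed continuous. For $N$ independent consumers we observe $(X,A,Z_1,\dots,Z_m)$, where

$$Z_j=\mathcal Y(A)^{-1}(W_j)$$

and the $W_j$ are independent uniform variables, independent of $(X,A,U)$. The case $m=\infty$ means that $\mathcal Y(A)$ is observed.

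The Dist-APO is $\Theta(a)=\mathbb E[\mathcal Y(a)^{-1}]$, the quantile function of the Wasserstein barycenter. We write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $\bar F_a$ for the CDF of $Z_1$ given $A=a$ and $X=x$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 3.2 Causal Assumptions

**Assumption 1 (Bounded hidden bias).** For all $a,b,x$,

$$\mathbb P(U\in\cdot\mid A=a,X=x)\le\Lambda\,\mathbb P(U\in\cdot\mid A=b,X=x).$$

This is Tan's model for each pair of treatment levels. The value $\Lambda=1$ gives ignorability.

**Assumption 2 (Response heterogeneity).** There are increasing homeomorphisms $T^x_{ba}$ of $\mathcal I$, called *causal maps*, such that for all $a,b$ and all consumers

$$\sup_{0<t<1}\big|\mathcal Y(a)^{-1}(t)-T^X_{ba}\big(\mathcal Y(b)^{-1}(t)\big)\big|\le\varepsilon .$$

When $\varepsilon=0$, a purchase of value $z$ under limit $b$ becomes one of value $T^X_{ba}(z)$ under limit $a$. The map may be nonlinear, so credit may affect expensive purchases only. When $\mathcal I=[0,1]$ and $\varepsilon=1$, the assumption imposes nothing.

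The next assumption is used only in Theorem 1.

**Assumption 3 (Regularity).** We have $\mathcal A=\mathcal I=[0,1]$ and $X\in[0,1]^d$. The generalized propensity score satisfies $1/L\le p(a\mid x)\le L$. Each $\mathcal Y(a)$ has a density of at least $1/L$. For each $z$, the function $(x,a,b)\mapsto T^x_{ba}(z)$ is $L$-Lipschitz in the maximum norm.

We denote by $\mathcal P(\Lambda,\varepsilon)$ the class of models satisfying Assumptions 1–3.

## 4. Causal Inference Framework under Hidden Bias

### 4.1 The Rényi Barycenter

We seek an average of distributions that commutes with monotone maps and is insensitive to a reweighting of consumers. Fix $x$ and omit it from the notation.

**Definition 1.** For a Borel set $E$, let $\psi_a(E)$ be the $L^m$ norm of the random mass $\mathcal Y(a)(E)$ given $A=a$. For finite $m$ this is

$$\psi_a(E)=\mathbb P(Z_1,\dots,Z_m\in E\mid A=a)^{1/m}.$$

Let $G_a(E)=\sup\sum_i\psi_a(E_i)$, the supremum being over finite Borel partitions of $E$. If $G_a(\mathcal I)<\infty$, the *Rényi barycenter* is $R_a=G_a/G_a(\mathcal I)$.

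This barycenter is determined by the observed law. It exists whenever the consumers' densities $f$ have a common integrable bound. For finite $m$ it is the center studied by Sibson (1969), with density proportional to $(\mathbb E f^m)^{1/m}$.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold with $\varepsilon=0$ and $G_a(\mathcal I)<\infty$. Then*

$$\sup_E\big|R_a(E)-R_b(T_{ba}^{-1}E)\big|\le\frac{\Lambda^{1/m}-1}{\Lambda^{1/m}+1}.\tag{1}$$

*For every $\Lambda>1$ and finite $m$, equality holds in a model whose two treatment groups have the same observed law. If $m=\infty$ and $\bar F_a$ is strictly increasing, then $T_{ba}=R_a^{-1}\circ R_b$ for every finite $\Lambda$.*

The proof is in Appendix A.1. When the last statement applies to all $a$ and $x$, the Dist-APO is identified without ignorability as $\Theta(a)=\mathbb E[T^X_{Aa}\circ\mathcal Y(A)^{-1}]$.

### 4.2 The Extreme-Matching Estimator

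For estimation we apply the same principle to half-lines, that is, to a consumer's largest and smallest purchases. Set

$$k=\min\{m,\lceil\tfrac18\log N\rceil\},\qquad h=1/\lceil N^{1/(2d+4)}\rceil .$$

Partition the treatment range into bins $B$ of length $h$, and the covariate space into cubes $D$ of side $h$. For a pair of functions $H=(H^+,H^-)$, define the score

$$\Phi[H](z)=\frac1k\log\frac{H^+(z)+2^{-k}}{H^-(z)+2^{-k}} .$$

Let $\ell_s(t)=\sum_{r\le s}c_{sr}t^r$ be the orthonormal Legendre polynomials on $[0,1]$.

**Algorithm 1 (Computation of $\hat\Theta(a)$).**

1. Split the consumers into halves $\mathcal D_1$ and $\mathcal D_2$. Let $B'$ be the bin containing $a$.
2. Among the consumers of $\mathcal D_1$ in the cell $B\times D$, let $\hat H^+(z)$ be the fraction with $\max_{j\le k}Z_j\le z$, and $\hat H^-(z)$ the fraction with $\min_{j\le k}Z_j>z$. Both are zero for an empty cell. Put $\hat\Phi_{B,D}=\Phi[\hat H]$.
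3. Define $\hat T_{B,D}(z)=\inf\{y\in[0,1]:\hat\Phi_{B',D}(y)\ge\hat\Phi_{B,D}(z)\}$, with $\inf\emptyset=1$.
4. For each consumer of $\mathcal D_2$, let $\tilde Z_j=\hat T_{B,D}(Z_j)$, using that consumer's cell. For $0\le r<k$, let $\hat\mu_r$ be the average of $(r+1)^{-1}\max_{j\le r+1}\tilde Z_j$ over $\mathcal D_2$.
5. Return $\hat\Theta(a)=\sum_{s<k}\big(\sum_rc_{sr}\hat\mu_r\big)\ell_s$, truncated to $[0,1]$.

The algorithm does not use $\Lambda$, $\varepsilon$ or $L$.

## 5. Theory

Our first theorem determines how well the Dist-APO can be estimated under hidden bias.

**Theorem 1.** *Fix $d\ge0$ and $L\ge2$. For $N\ge3$, $1\le m\le\infty$, $\Lambda\ge2$ and $0\le\varepsilon\le1$,*

$$\inf_{\tilde\Theta}\ \sup_{\mathcal P(\Lambda,\varepsilon)}\ \sup_a\ \mathbb E\|\tilde\Theta(a)-\Theta(a)\|\ \asymp\ \min\Big\{1,\ \varepsilon+\frac{\log\Lambda}{\min(m,\log N)}\Big\},\tag{2}$$

*with constants depending only on $d$ and $L$. Algorithm 1 attains this rate. The lower bound holds already for the effect on the mean order value, $\mathrm{ATE}=\int_0^1\{\Theta(1)-\Theta(0)\}(t)\,dt$.*

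The proof is in Appendices A.2 and A.3. Uniformly consistent estimation is therefore possible exactly when $\varepsilon\to0$ and $\log\Lambda=o(\min(m,\log N))$. The error that survives unlimited data is of the order of the differences between consumers' responses, however different their baseline distributions are. Covariate adjustment, in contrast, has a bias of constant order even when $\varepsilon=0$ and $m=\infty$ (see the end of Appendix A.3).

The rate (2) is a worst case over all populations. We next ask when two transactions already suffice. Fix $x$ and two levels $a\ne b$, and take $\varepsilon=0$. Let $\|\cdot\|_a$ be the norm of $L^2(\bar F_a)$, and define

$$Q_a(g)=\mathbb E[g(Z_1)g(Z_2)\mid A=a],\qquad \lambda_k=\sup_{\dim\mathcal E=k+1}\ \inf_{0\ne g\in\mathcal E}\frac{Q_a(g)}{\|g\|_a^2},$$

where $\mathcal E$ ranges over subspaces of $L^2(\bar F_a)$. The numbers $1=\lambda_0\ge\lambda_1\ge\dots\ge0$ are the canonical correlations between two purchases of the same consumer. They are determined by the observed law.

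Call $T$ *compatible* if some model for the two groups, satisfying Assumptions 1 and 2 with $\varepsilon=0$ and $T_{ba}=T$, reproduces both observed laws of $(Z_1,Z_2)$. On the scale of quantile levels, the identified set has diameter

$$\mathrm{Diam}=\sup_{T,T'\text{ compatible}}\ \|\bar F_a\circ T-\bar F_a\circ T'\|_\infty .$$

**Theorem 2.** *There are absolute constants $c,C>0$ with the following properties.*

*(i) For every even $k\ge2$,*

$$\mathrm{Diam}\le C\sqrt\Lambda\ \lambda_k^{1/(2k)}.\tag{3}$$

*In particular, suppose that $\liminf_k\lambda_k^{1/k}=0$ and that $\bar F_a$ is strictly increasing. Then two transactions identify $T_{ba}$ for every finite $\Lambda$, known or not.*

*(ii) For every $\Lambda\ge2$ and $\rho\in(0,1)$, there is a model with $\lambda_k\le\rho^{2k}$ for all $k$ and*

$$\mathrm{Diam}\ge c\min\{1,\sqrt\Lambda\,\rho\}.$$

*Two maps at this distance remain indistinguishable when $m=\infty$.*

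The proof is in Appendix A.4. The identification condition covers models of infinite rank. For example, suppose that spending is $\mathcal N(\theta,1)$ on some unknown monotone scale, with a hidden location $\theta$ of mean zero and $|\theta|\le\theta_0$. Expansion in Hermite polynomials gives $\lambda_k\le e^{\theta_0^2/2}\sum_{j\ge k}\theta_0^{2j}/j!$, so the causal map is identified.

## 6. Models

The slow rate in Theorem 1 disappears when spending has low rank. Keep $x,a,b$ fixed, let $\mathcal I=[0,1]$ and $\varepsilon=0$, and replace Assumption 1 by the following.

**Assumption 4 (Common span).** The smallest linear space that contains the CDF $\mathcal Y(a)$ almost surely is the same finite-dimensional space $V$, whether we condition on $A=a$ or on $A=b$. Moreover, $\bar F_a$ is strictly increasing.

For example, let $\mathcal Y(a)=\sum_{l\le K}U_lF_l$, where $F_l$ is the unknown price distribution of a product category and $U$ is the consumer's vector of category shares. The span condition holds if $\mathbb E[UU^\top\mid A]$ is nonsingular at both levels. The two groups may have disjoint sets of types, as happens when the limit is a deterministic function of $U$.

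Let $M_a$ and $M_b$ be the joint CDFs of $(Z_1,Z_2)$ in the two groups, and let $\hat M_a$ and $\hat M_b$ be any bounded estimates. For $\tau>0$ and an increasing homeomorphism $T$, define

$$J(T)=\sup_y\ \inf_r\Big\{\sup_z\Big|\hat M_a(T(z),y)-\int\hat M_b(z,y')\,r(dy')\Big|+\tau\|r\|_1\Big\}.$$

Here $r$ ranges over finitely supported signed measures, with total variation norm $\|r\|_1$. Let $\hat T$ satisfy $J(\hat T)\le\inf J+\tau$. The rank need not be known.

**Theorem 3.** *Suppose Assumptions 2 and 4 hold with $\varepsilon=0$. Let $\Delta=\max\{\|\hat M_a-M_a\|_\infty,\|\hat M_b-M_b\|_\infty\}$. There is a constant $C$, depending only on $M_a$ and $M_b$, such that*

$$\|\bar F_a\circ\hat T-\bar F_a\circ T_{ba}\|_\infty\le C\,(\Delta+\tau)^2/\tau .$$

The proof is in Appendix A.5. Thus, if $\Delta=O_P(\tau)$, the error of the causal map is also $O_P(\tau)$.

Covariates that do not modify the map can be absorbed into $U$, so consider the case without covariates. For a discrete treatment, empirical CDFs give the rate $N^{-1/2}$. For a continuous treatment, suppose that $a$ and $b$ are interior points of positive density, and that $p(a')M_{a'}(z,y)$ has a uniformly bounded second derivative in $a'$. Empirical CDFs in symmetric windows of width $h$ then give

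$$\|\bar F_a\circ\hat T-\bar F_a\circ T_{ba}\|_\infty=O_P\big((Nh)^{-1/2}+h^2\big).$$

This is the order that Leung, Li and Wu (2025) obtain for the Dist-APO under ignorability, with each distribution known to accuracy $o(N^{-1/2})$. Our target here is the map, because with bounded $m$ the barycenter is in general not identified even without confounding (Peng et al., 2026). The map converts each transaction observed under limit $b$ into its counterfactual value under limit $a$.

## 7. Conclusion

Distribution-valued outcomes carry information about confounding that scalar outcomes lack. When responses are similar across consumers, repeated transactions separate the effect of a credit limit from the selection of its recipients. We have determined the minimax cost of this separation and the spectral threshold beyond which two transactions achieve it exactly.

The results have three limitations. Transactions are assumed conditionally independent, and their number is fixed. The constant in Theorem 3 is not uniform over models, and we give neither a limit distribution nor an efficient algorithm for its estimator. Finally, the study is theoretical and contains no numerical evaluation.

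## References

Athey, S. and Imbens, G. W. (2006). Identification and inference in nonlinear difference-in-differences models. *Econometrica* 74.

Bigot, J., Gouet, R., Klein, T. and López, A. (2018). Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line. *Electron. J. Stat.* 12.

Chetverikov, D., Larsen, B. and Palmer, C. (2016). IV quantile regression for group-level treatments, with an application to the distributional effects of trade. *Econometrica* 84.

D'Haultfœuille, X. and Maurel, A. (2013). Another look at the identification at infinity of sample selection models. *Econometric Theory* 29.

Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA* 118.

Ghodrati, L. and Panaretos, V. M. (2022). Distribution-on-distribution regression via optimal transport maps. *Biometrika* 109.

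Hansen, B. B., Rosenbaum, P. R. and Small, D. S. (2014). Clustered treatment assignments and sensitivity to unmeasured biases in observational studies. *JASA* 109.

Hosking, J. R. M. (1990). L-moments: analysis and estimation of distributions using linear combinations of order statistics. *JRSS B* 52.

Howard, S. R. and Pimentel, S. D. (2021). The uniform general signed rank test and its design sensitivity. *Biometrika* 108.

Leung, C. H., Li, Y. and Wu, Q. (2025). Distribution-valued causal machine learning: implications of credit on spending patterns. arXiv:2509.03063.

Lin, Z., Kong, D. and Wang, L. (2023). Causal inference on distribution functions. *JRSS B* 85.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

*Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes* (2026). arXiv:2612.35086.

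Nazarov, F. L. (1994). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.* 5.

Peng, J., Stijven, F., Wang, L. and Gilbert, P. B. (2026). Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096.

Sibson, R. (1969). Information radius. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 14.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *JASA* 101.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS* 30.

Van Dijcke, D. and Wüthrich, K. (2026). IV regression with distribution-valued outcomes. arXiv:2605.28749.

Zhou, Y., Tang, D., Kong, D. and Wang, L. (2024). Promises of parallel outcomes. *Biometrika* 111. arXiv:2012.05849.

## Appendix A. Proofs of Theorems and Propositions

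### A.1 Proof of Proposition 1

The set function $\psi_a$ is countably subadditive by Minkowski's inequality. Hence $G_a$ is countably subadditive. It is superadditive on disjoint sets by its definition, so it is a measure.

Write $T=T_{ba}$ and $\alpha=\Lambda^{1/m}$. Since $\mathcal Y(a)(E)=\mathcal Y(b)(T^{-1}E)$, Assumption 1 shows that $\psi_b(T^{-1}E)$ is within a factor $\alpha$ of $\psi_a(E)$. The same then holds for $G_b$ and $G_a$. Applying this to $E$ and its complement, the odds of $R_a(E)$ and of $R_b(T^{-1}E)$ differ by a factor of at most $\alpha^2$. The largest difference between two such probabilities is $\alpha/(1+\alpha)-1/(1+\alpha)$, which proves (1).

For $m=\infty$ we have $\alpha=1$, so $R_a\circ T=R_b$. Since $G_a$ dominates the measure $\bar F_a$, the CDF $R_a$ is strictly increasing, and $T$ is determined.

For equality, take two treatment levels, $\mathcal I=\mathbb R$ and $U\in\mathbb Z$. Let $\mathcal Y(b)$ be uniform on $[U,U+1]$ and $T(z)=z+1$. Set $\mathbb P(U=j\mid b)\propto\Lambda^{-|j|}$ and $\mathbb P(U=j\mid a)\propto\Lambda^{-|j+1|}$. The two observed laws coincide, and $R_a=R_b$ gives $[j,j+1]$ a mass proportional to $\alpha^{-|j|}$. For $E=(-\infty,1]$, the difference in (1) equals $1/\sum_j\alpha^{-|j|}=(\alpha-1)/(\alpha+1)$. ∎

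### A.2 Proof of Theorem 1: Upper Bound

**Step 1: a randomized benchmark.** Fix a cell $B\times D$ of positive probability. Draw $(X,U)$ from its law given $X\in D$, and independently draw $b$ uniformly from $B$. Put $F=\mathcal Y(b)$, with density $f$, and define

$$\bar H^+=\mathbb E F^k,\qquad\bar H^-=\mathbb E(1-F)^k,\qquad\bar\Phi_{B,D}=\Phi[\bar H].$$

These functions are absolutely continuous. Almost everywhere on $[0,1]$ we have $(\bar H^+)'=k\,\mathbb E[F^{k-1}f]\ge(k/L)\bar H^+$, and likewise $-(\bar H^-)'\ge(k/L)\bar H^-$. Jensen's inequality gives $\max(\bar H^+,\bar H^-)\ge2^{-k}$. Therefore

$$\bar\Phi_{B,D}'\ge\frac1L\Big(\frac{\bar H^+}{\bar H^++2^{-k}}+\frac{\bar H^-}{\bar H^-+2^{-k}}\Big)\ge\frac1{2L}.\tag{4}$$

**Step 2: confounding barely changes the score.** By Assumption 1, the law of $U$ given $(A,X)$ is within a factor $\Lambda$ of its law given $X$. Also $p(b\mid x)\in[1/L,L]$ and $\mathbb P(A\in B\mid X\in D)\in[h/L,Lh]$. So the actual law of $(X,U,A)$ in the cell is within a factor $L^2\Lambda$ of the benchmark law. Consequently the population versions $H^\pm$ of $\hat H^\pm$ are within this factor of $\bar H^\pm$.

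Call $D$ *heavy* if $\mathbb P(X\in D)\ge h^{d+1}$. The other cubes have total probability at most $h$. A cell over a heavy cube has probability at least $h^{d+2}/L\ge cN^{-1/2}$.

Let $\Omega$ be the event that $\|\hat H^\pm-H^\pm\|_\infty\le2^{-k-1}$ in all such cells. The Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability that an empirical CDF of $n$ points has uniform error above $t$ by $2e^{-2nt^2}$. We combine it with Chernoff's bound for the cell counts. Since $4^k\le4N^{0.18}$, this gives $\mathbb P(\Omega^c)\le CN\exp(-cN^{1/4})$. On $\Omega$, the functions $\hat H^\pm+2^{-k}$ are within a factor 2 of $H^\pm+2^{-k}$. Hence, for heavy $D$,

$$\|\hat\Phi_{B,D}-\bar\Phi_{B,D}\|_\infty\le\eta:=\frac2k\log(2L^2\Lambda).\tag{5}$$

**Step 3: the maps.** Work on $\Omega$ with $D$ heavy. Choose $x_0\in D$ and $b_0\in B$, and let $T=T^{x_0}_{b_0a}$ and $\varepsilon'=\varepsilon+Lh$. For every consumer with $X\in D$, and all $b\in B$ and $a'\in B'$,

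$$\|\mathcal Y(a')^{-1}-T\circ\mathcal Y(b)^{-1}\|_\infty\le\varepsilon' .\tag{6}$$

Evaluating at $t=\mathcal Y(b)(z)$ gives $\mathcal Y(a')(T(z)-\varepsilon')\le\mathcal Y(b)(z)\le\mathcal Y(a')(T(z)+\varepsilon')$. The benchmark law of $(X,U)$ is the same for both bins, so

$$\bar\Phi_{B',D}(T(z)-\varepsilon')\le\bar\Phi_{B,D}(z)\le\bar\Phi_{B',D}(T(z)+\varepsilon').$$

Let $y\in[0,1]$. By (4) and (5), the inequality $\hat\Phi_{B',D}(y)\ge\hat\Phi_{B,D}(z)$ holds if $y\ge T(z)+\varepsilon'+4L\eta$ and fails if $y<T(z)-\varepsilon'-4L\eta$. Thus $\|\hat T_{B,D}-T\|_\infty\le\varepsilon'+4L\eta$.

For a consumer of $\mathcal D_2$, let $q=\hat T_{B,D}\circ\mathcal Y(A)^{-1}$, and let $\bar q=\mathbb E[q\mid\mathcal D_1]$. Using (6) again, and adding $h$ for the cubes that are not heavy, we obtain on $\Omega$

$$\|\bar q-\Theta(a)\|\le2\varepsilon'+4L\eta+h .$$

**Step 4: averaging.** The function $q$ is nondecreasing and $\tilde Z_j=q(W_j)$. Hence $\mathbb E[\hat\mu_r\mid\mathcal D_1]=\int_0^1\bar q(t)t^r\,dt$. Before truncation, the conditional mean of $\hat\Theta(a)$ is therefore the $L^2$ projection of $\bar q$ onto polynomials of degree less than $k$.

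The projection is a contraction, and $\Theta(a)$ is $L$-Lipschitz. By Jackson's theorem, $\Theta(a)$ is within $CL/k$ of such a polynomial. So the conditional bias is at most $\|\bar q-\Theta(a)\|+CL/k$. For the variance, note that

$$\sum_r|c_{sr}|=\sqrt{2s+1}\sum_r\binom sr\binom{s+r}r\le\sqrt{2s+1}\;6^s .$$

The integrated conditional variance is thus at most $k^236^k/|\mathcal D_2|\le CN^{-1/2}$, because $36^k\le36N^{0.45}$. Truncation can only reduce the error. Altogether,

$$\mathbb E\|\hat\Theta(a)-\Theta(a)\|\le C\big(\varepsilon+\eta+k^{-1}+h+N^{-1/4}\big)+\mathbb P(\Omega^c).$$

We have $k\ge\min(m,\log N)/8$ and $\Lambda\ge2$, and the error never exceeds 1. The upper bound in (2) follows. ∎

### A.3 Proof of Theorem 1: Lower Bound

Take $X$ constant and $A$ uniform on $[0,1]$. We use Le Cam's two-point bound: if two models give sample laws within total variation distance $1/2$, the minimax risk for the ATE is at least a constant times the difference of their ATEs. This also bounds the left side of (2) from below, since an estimator of $\Theta$ gives one of the ATE.

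Consider the group of homeomorphisms

$$S_\theta(z)=\frac{ze^{\theta/10}}{1-z+ze^{\theta/10}},\qquad\theta\in\mathbb R .$$

They satisfy $e^{-|\theta|/10}\le S_\theta'\le e^{|\theta|/10}$, $|\partial_\theta S_\theta|\le1/40$, and

$$S_\theta(z)-z\ge\theta z(1-z)/20\qquad(0\le\theta\le1).\tag{7}$$

They act by push-forward on densities, and hence on measures over densities. Let $\mathcal F_0$ be the set of continuous probability densities on $[0,1]$ with $|f-1|\le1/4$. If $f\in\mathcal F_0$ and $|\theta|\le2$, then $1/2\le S_\theta f\le2$.

Given a probability measure $\nu$ on $\mathcal F_0$, write $[v]=\int v(\theta)\,S_\theta\nu\,d\theta$ for integrable functions $v$. Put

$$\beta=20\min(m,\log N),\qquad s=\min\Big\{\frac14,\frac{\log\Lambda}{2\beta}\Big\},\qquad w_u(\theta)=c_\beta e^{-\beta|\theta-u|},\qquad\chi=1_{[-1,1]},$$

where $c_\beta\le\beta$ is chosen so that $\int w_0\chi=1$.

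**Step 1: a randomized model with an effect.** Draw $U=f$ from $[w_0\chi]$, independently of $A$, and let $\mathcal Y(a)$ have density $S_{sa}f$. This model has causal maps $S_{s(a-b)}$ and lies in $\mathcal P(1,0)$. By (7), $\mathrm{ATE}\ge s/240$.

Given $A=a$, put $u=sa$. The law of the consumer's realized density is then $[w_u\chi]+[e_u]$, where

$$e_u(\theta)=w_u(\theta)\{\chi(\theta-u)-\chi(\theta)\}.$$

The function $e_u$ is supported on $[-1,-1+u]\cup[1,1+u]$, and $|e_u|\le c_\beta e^{-3\beta/4}$.

**Step 2: a confounded model with no effect.** We shall construct probability measures $\Pi_u$, for $0\le u\le s$, such that

$$0.9\,[w_u\chi]\le\Pi_u\le1.1\,[w_u\chi].\tag{8}$$

Given $A=a$, draw $U=f$ from $\Pi_{sa}$, and let every potential outcome have density $f$. Then $\mathrm{ATE}=0$. Moreover $\Pi_u\le\frac{11}9e^{\beta s}\Pi_{u'}\le\frac{11}9\sqrt\Lambda\,\Pi_{u'}\le\Lambda\Pi_{u'}$, so the model lies in $\mathcal P(\Lambda,0)$. It remains to choose $\nu$ and $\Pi_u$ so that the two models cannot be distinguished.

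**Step 3: the case $m>\log N$.** Let $\nu$ be the point mass $\delta_1$ at the uniform density, and let $\Pi_u$ be $[w_u\chi]$ normalized. We have $\int|e_u|\le\frac12\beta e^{-3\beta/4}\le N^{-10}$. So (8) holds, and the two sample laws are within $N^{-9}$ in total variation, even if the densities are observed.

**Step 4: the case $m\le\log N$.** Here we make the observed laws exactly equal. For a signed measure $\sigma$ on densities, let $\mathcal M(\sigma)=\int f^{\otimes m}\sigma(df)$.

Put $t_l=l/(4m)$ for $0\le l\le m$, and let $\alpha_l=\prod_{l'\ne l}(1-t_{l'})/(t_l-t_{l'})$ be the Lagrange weights for extrapolation to $t=1$. Then

$$\kappa:=\sum_l|\alpha_l|\le\sum_l\frac{(4m)^m}{l!\,(m-l)!}\le(8e)^m .$$

For a continuous density $f$ with $1/2\le f\le2$, each $f_l=1+t_l(f-1)$ belongs to $\mathcal F_0$. Define kernels by $\mathcal L\delta_f=\sum_l\alpha_l\delta_{f_l}$ and $|\mathcal L|\delta_f=\sum_l|\alpha_l|\delta_{f_l}$. Since $(1+t(f-1))^{\otimes m}$ is a polynomial of degree at most $m$ in $t$, we have $\mathcal M(\mathcal L\sigma)=\mathcal M(\sigma)$.

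We now choose $\nu$ so that it dominates its own extrapolations. The positive operator $\mathcal K=(8\kappa)^{-1}|\mathcal L|\int_{-2}^2S_\theta\,d\theta$ maps measures on $\mathcal F_0$ to measures on $\mathcal F_0$, and it halves total mass. Hence

$$\nu=\tfrac12\sum_{r\ge0}\mathcal K^r\delta_1$$

is a probability measure with $\mathcal K\nu\le\nu$. Define

$$\sigma_u=4\int_0^{1/4}S_\vartheta\,\mathcal L\,S_{-\vartheta}[e_u]\,d\vartheta,\qquad\Pi_u=[w_u\chi]+\sigma_u .$$

The measure $\mathcal M(S_\vartheta\sigma)$ is the coordinatewise push-forward of $\mathcal M(\sigma)$, so $\mathcal M(\sigma_u)=\mathcal M([e_u])$. Thus $\Pi_u$ has total mass one and gives the same law of $m$ transactions as the model of Step 1.

To verify (8), note that for $0\le\vartheta\le1/4$,

$$\big|\mathcal LS_{-\vartheta}[e_u]\big|\le c_\beta e^{-3\beta/4}\,8\kappa\,\mathcal K\nu\le8\kappa\,c_\beta e^{-3\beta/4}\,\nu .$$

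Since $w_u\ge c_\beta e^{-\beta/4}$ on $[0,1/4]$, it follows that $|\sigma_u|\le32\kappa e^{-\beta/2}[w_u\chi]$. With $\beta=20m$, this factor is at most $32(8e^{-9})^m<0.1$, which proves (8).

In both cases the minimax risk is at least $cs$.

**Step 5: the term $\varepsilon$.** Consider the two distributions with quantile functions $S_0$ and $S_\varepsilon$. In the first model, treatment has no effect, and a consumer with $A=a$ has the distribution given by $S_\varepsilon$ with probability $(1+a)/3$. This model lies in $\mathcal P(2,0)$.

In the second model, $U$ is uniform and independent of $A$. Let $\mathcal Y(a)^{-1}=S_\varepsilon$ if $U\le(1+a)/3$, and $\mathcal Y(a)^{-1}=S_0$ otherwise. With identity causal maps, this model lies in $\mathcal P(1,\varepsilon)$.

The observed laws agree for every $m$, while (7) shows that the ATEs differ by at least $\varepsilon/360$. The larger of the bounds $cs$ and $c\varepsilon$ has the order stated in (2). ∎

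The first model of Step 5, built with $S_1$ in place of $S_\varepsilon$, also justifies the remark after Theorem 1. It has no effect and no response heterogeneity, yet covariate adjustment converges to an ATE of at least $1/360$.

### A.4 Proof of Theorem 2

We use the following form of Turán's lemma (Nazarov, 1994). There is an absolute constant $C_0$ such that every trigonometric polynomial $P(\omega)=\sum_jc_je^{ij\omega}$ with at most $k+1$ terms satisfies

$$\sum_j|c_j|\le(C_0/|E|)^k\sup_E|P|\tag{9}$$

for every subset $E$ of the circle with normalized measure $|E|>0$.

**Part (i).** Let $T$ and $T'$ be compatible, and put $S=T'\circ T^{-1}$. We have $Q_a(g)=\mathbb E[(\int g\,d\mathcal Y(a))^2\mid A=a]$. For bounded $g$, Assumption 1 shows that both $Q_b(g\circ T)$ and $Q_b(g\circ T')$ are within a factor $\Lambda$ of $Q_a(g)$. Since $g\circ S\circ T=g\circ T'$, iteration gives

$$Q_a(g\circ S^j)\le\Lambda^{2|j|}Q_a(g),\qquad j\in\mathbb Z .$$

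Write $Q_a(g)=\|\mathsf K^{1/2}g\|_a^2$, where $\mathsf K$ is a positive contraction on $L^2(\bar F_a)$. By Jensen's inequality,

$$\Big|\int g\circ S^j\,d\bar F_a\Big|\le Q_a(g\circ S^j)^{1/2}\le\Lambda^{|j|}\|\mathsf K^{1/2}g\|_a .$$

For $|j|\le k/2$, the Riesz theorem therefore provides $u_j$ with $\|u_j\|_a\le\Lambda^{k/2}$ and $\int g\circ S^j\,d\bar F_a=\langle\mathsf K^{1/2}u_j,g\rangle$ for all bounded $g$.

There are $k+1$ such vectors. Hence some combination $u=\sum c_ju_j$ with $\sum|c_j|=1$ satisfies $\|\mathsf K^{1/2}u\|_a^2\le\lambda_k\|u\|_a^2$. This follows from the definition of $\lambda_k$ if the vectors are independent, and we take $u=0$ otherwise. For every complex $g$ with $|g|\le1$, we obtain

$$\Big|\sum_jc_j\int g\circ S^j\,d\bar F_a\Big|\le\zeta:=\Lambda^{k/2}\sqrt{\lambda_k}.\tag{10}$$

Fix $y$ with $S(y)\ne y$, and let $I$ be the left-open, right-closed interval between $y$ and $S(y)$. The intervals $S^nI$, $n\in\mathbb Z$, are disjoint. Let $p_n$ be the mass of $S^nI$ under $\bar F_a$, and let $\hat p(\omega)=\sum_np_ne^{in\omega}$.

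The function $g_\omega=\sum_ne^{in\omega}1_{S^nI}$ satisfies $g_\omega\circ S=e^{i\omega}g_\omega$. With $P(\omega)=\sum_jc_je^{ij\omega}$, inequality (10) becomes $|P(\omega)\hat p(\omega)|\le\zeta$. We also have $|\hat p|\le1$, and (9) gives $|\{|P|\le t\}|\le C_0t^{1/k}$. As $k\ge2$,

$$p_0\le\int|\hat p|\,\frac{d\omega}{2\pi}=\int_0^1|\{|\hat p|>v\}|\,dv\le\int_0^1C_0(\zeta/v)^{1/k}\,dv\le2C_0\zeta^{1/k}.$$

For $y=T(z)$ we have $p_0=|\bar F_a(T'(z))-\bar F_a(T(z))|$, which proves (3).

Because $\lambda_k$ is nonincreasing, $\liminf\lambda_k^{1/k}=0$ implies the same along even $k$. Two maps that are compatible for different values of $\Lambda$ are both compatible for the larger value. The identification claim follows.

**Part (ii).** Let $\mathcal I=\mathbb R$, and let $f$ be the probability density proportional to $(\cosh1-\cos z)/(1+z^2)$. On the real line $f(z)\asymp(1+z^2)^{-1}$. The function $f$ is entire, with $|f(w)|\le Ce^{|\operatorname{Im}w|}/(1+|w|^2)$. Apply Cauchy's estimate on circles of radius $k$, together with the inequality $1+z^2\le2(1+|w|^2)(1+|z+w|^2)$. For real $z,\theta$ and $k\ge1$, this gives

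$$|f^{(k)}(z-\theta)|\le C^k\,\frac{1+\theta^2}{1+z^2}.\tag{11}$$

Fix $0<\delta\le1$. Let $U\in\mathbb Z$, and let $\mathcal Y(b)$ have density $f(\cdot-U\delta)$. Define probabilities

$$\pi_j\propto\Lambda^{-2|j-1/4|},\qquad\mathbb P(U=j\mid A=b)\propto\Lambda^{-2|j-3/4|}.$$

The normalizing constants agree, by the substitution $j\mapsto1-j$. Consider two models:

- the causal map is the identity, and $\mathbb P(U=j\mid A=a)=\pi_j$;
- the causal map is $z\mapsto z-\delta$, and $\mathbb P(U=j\mid A=a)=\pi_{j-1}$.

Both satisfy Assumption 1. In both, a consumer in group $a$ has density $f(\cdot-j\delta)$ with probability $\pi_j$. So the models are indistinguishable even when $m=\infty$.

List the integers as $j_0,j_1,j_2,\dots=0,1,-1,2,-2,\dots$. Then $\pi_{j_r}=(1-\Lambda^{-1})\Lambda^{-r}$. In particular, $\bar F_a$ has a density of at least $f/2$, and $\mathrm{Diam}\ge\bar F_a(0)-\bar F_a(-\delta)\ge c\delta$.

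It remains to bound $\lambda_k$ for $k\ge1$. Every subspace of dimension $k+1$ contains a $g$ with $\|g\|_a=1$ for which $\phi(\theta)=\int g(z)f(z-\theta)\,dz$ vanishes at $j_0\delta,\dots,j_{k-1}\delta$. By (11) and the lower bound on the density of $\bar F_a$, we have $|\phi^{(k)}(\theta)|\le C^k(1+\theta^2)$.

For $r\ge k$, the distances $|j_r-j_i|$, $i<k$, are distinct integers in $[1,r]$. The remainder formula for polynomial interpolation therefore gives

$$|\phi(j_r\delta)|\le(C\delta)^k(1+r^2)\binom rk .$$

Using $\binom rk\le5^k(1.2)^r$ and $\Lambda^{-r}\le\Lambda^{-k}2^{k-r}$, we find

$$Q_a(g)=\sum_{r\ge k}\pi_{j_r}\phi(j_r\delta)^2\le(C\delta)^{2k}\Lambda^{-k}\,50^k\sum_{r\ge0}(0.72)^r(1+r^2)^2\le\big(C_1\delta/\sqrt\Lambda\big)^{2k}$$

for an absolute constant $C_1$. The same bound holds for $\lambda_k$. The choice $\delta=\min\{1,\sqrt\Lambda\,\rho/C_1\}$ completes the proof. ∎

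### A.5 Proof of Theorem 3

Write $T=T_{ba}$. Let $\gamma=(\gamma_1,\dots,\gamma_K)^\top$ be a basis of $V$ with $\gamma_1=\bar F_a$. The curve $\gamma$ is continuous and injective, and its values span $\mathbb R^K$.

Write $\mathcal Y(a)=\xi^\top\gamma$. By the minimality of $V$, the matrix $\mathbb E[\xi\xi^\top\mid A]$ is nonsingular at both levels. Since $M_a(z,y)=\gamma(z)^\top\mathbb E[\xi\xi^\top\mid A=a]\,\gamma(y)$, the functions $M_a(\cdot,y)$ span $V$. Since $\mathcal Y(b)=\mathcal Y(a)\circ T$, the functions $M_b(\cdot,y)$ likewise span $\{v\circ T:v\in V\}$.

**Lemma 1.** *There is a constant $C$ such that, for every increasing homeomorphism $S$ of $[0,1]$ and every $K\times K$ matrix $\Gamma$,*

$$\|\Gamma-I\|_{\rm op}\le C\,\|\gamma\circ S-\Gamma\gamma\|_\infty .$$

*Proof.* (a) *If $\gamma\circ S=\Gamma\gamma$, then $S$ is the identity and $\Gamma=I$.* The functions $\gamma_1\circ S^n$, $n\ge0$, lie in $V$ and are bounded by one. They are therefore uniformly equicontinuous. For any $y$, the sequence $y_n=S^{-n}(y)$ is monotone, so $y_{n-1}-y_n\to0$. Hence

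$$\gamma_1(S(y))-\gamma_1(y)=\gamma_1(S^n(y_{n-1}))-\gamma_1(S^n(y_n))\to0,$$

and $S(y)=y$.

(b) *If $\|\gamma\circ S_n-\Gamma_n\gamma\|_\infty\to0$, then $\Gamma_n\to I$.* Because the values of $\gamma$ span, $\|\Gamma\gamma\|_\infty\ge c\|\Gamma\|_{\rm op}$ for all $\Gamma$. So the $\Gamma_n$ are bounded. Consider a subsequence converging to $\Gamma$. Along it, $S_n=\gamma_1^{-1}\circ(\gamma_1\circ S_n)$ converges uniformly to a continuous nondecreasing surjection $S$ with $\gamma\circ S=\Gamma\gamma$. Surjectivity of $S$ makes $\Gamma$ invertible. Then $\Gamma\gamma$ is injective, and so is $S$. By (a), $\Gamma=I$.

(c) Suppose the lemma fails. Then there are $S_n$ and $\Gamma_n$ with $t_n>n\delta_n$, where $t_n=\|\Gamma_n-I\|_{\rm op}$ and $\delta_n=\|\gamma\circ S_n-\Gamma_n\gamma\|_\infty$. Since $\delta_n\ge ct_n-C\ge cn\delta_n-C$, we have $\delta_n\to0$. By (b), $t_n\to0$. Pass to a subsequence along which $(\Gamma_n-I)/t_n\to\Xi$, where $\|\Xi\|_{\rm op}=1$.

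Fix $t>0$ and put $r_n=\lfloor t/t_n\rfloor$. The telescoping identity

$$\gamma\circ S^r-\Gamma^r\gamma=\sum_{i<r}\Gamma^i(\gamma\circ S-\Gamma\gamma)\circ S^{r-1-i}$$

gives $\|\gamma\circ S_n^{r_n}-\Gamma_n^{r_n}\gamma\|_\infty\le r_ne^t\delta_n\le te^t/n$. By (b), $\Gamma_n^{r_n}\to I$. But $\Gamma_n^{r_n}\to e^{t\Xi}$. Thus $e^{t\Xi}=I$ for all $t>0$, which forces $\Xi=0$, a contradiction. ∎

We now prove the theorem. Each function $M_a(T(\cdot),y)$ is bounded by one and lies in the span of $K$ fixed functions $M_b(\cdot,y_l)$. It therefore equals $\int M_b(\cdot,y')\,r(dy')$ for some $r$ with $\|r\|_1\le C$. Hence $J(T)\le C(\Delta+\tau)$, and so $J(\hat T)\le C(\Delta+\tau)$.

For each $y$, choose an $r$ that comes within $\tau$ of the infimum in $J(\hat T)$. Then $\|r\|_1\le C(\Delta+\tau)/\tau$, and

$$\sup_z\Big|M_a(\hat T(z),y)-\int M_b(z,y')\,r(dy')\Big|\le C(\Delta+\tau)+\Delta(1+\|r\|_1)\le C(\Delta+\tau)^2/\tau .$$

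Put $S=\hat T\circ T^{-1}$. The last display says that each $M_a(S(\cdot),y)$ is within $C(\Delta+\tau)^2/\tau$ of $V$. Each $\gamma_l$ is a fixed linear combination of functions $M_a(\cdot,y)$. So there is a matrix $\Gamma$ with $\|\gamma\circ S-\Gamma\gamma\|_\infty\le C(\Delta+\tau)^2/\tau$. Lemma 1 now gives

$$\|\bar F_a\circ\hat T-\bar F_a\circ T\|_\infty\le\|\gamma\circ S-\Gamma\gamma\|_\infty+\|\Gamma-I\|_{\rm op}\|\gamma\|_\infty\le C(\Delta+\tau)^2/\tau .\qquad∎$$
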